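# THE EXACT EXTENT OF GENERIC SECOND-ORDER CONDITIONS UNDER AN ARBITRARY PARAMETER DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

A field of subspaces, defined through stationary diffusions, is attached to every probability measure on a parameter space. In any class of nonlinear programs with $C^2$ data, almost surely, the linearized Kuhn–Tucker equations are solvable in these directions at every local minimizer with independent active gradients. For every measure, an unconstrained class is constructed which shows that no direction can be added. In one example, the Hessian of a strictly convex $C^2$ objective vanishes at the minimizer for all cost vectors on a hypersurface that is $C^{1,\alpha}$ for every $\alpha<1$.

**1. The question of parameters without a density.** Spingarn and Rockafellar [12] asked which hypotheses on a class of problems

$$\text{minimize } f(x,w)\text{ over } x\in R^n \text{ subject to } g_i(x,w)\le 0,\quad i=1,\dots,m, \tag{$Q(w)$}$$

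and on a probability measure $\mu$ for $w\in R^k$ make the usual optimality conditions hold with probability one. They treated the objective $f(x)-v\cdot x$ with constraints $g_i(x)\le u_i$, where $w=(v,u)$ has a density. For $C^2$ data they proved that, almost surely, every local minimizer with Kuhn–Tucker multipliers satisfies the strong second-order conditions. In particular, the Hessian of the Lagrangian is positive definite on the tangent space of the active constraints.

In many models there is no density. Prices are normalized, some coefficients are known exactly, or many costs are driven by a few random factors. One still expects nondegeneracy in the directions in which the parameter is truly random. The aim of this paper is to say exactly what those directions are.

In §2 we attach a subspace $V(\mu,w)\subset R^k$ to $\mu$-almost every $w$. Our results are easiest to state for the class

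$$\text{minimize } f(x)-v\cdot x \text{ over } x\in R^n, \tag{$P(v)$}$$

where $v$ has an arbitrary law $\mu$. For every $f$ of class $C^2$, almost surely, every local minimizer $x$ satisfies

$$\operatorname{range}\nabla^2f(x)\supset V(\mu,v).$$

This is a case of theorem 1. Our main result, theorem 2, is that the inclusion cannot be improved for any $\mu$: there is an $f$ of class $C^2$ such that, almost surely, *equality* holds at some strict local minimizer.

One might guess that $V$ is simply the tangent space of the set carrying $\mu$. For surface measure on a $C^{1,1}$ hypersurface, $V$ does contain the tangent plane. Under any weaker modulus of continuity for the normal, however, $V$ can be $\{0\}$ (theorem 3). On the other hand, $V$ can be nonzero for a measure whose support meets every $C^2$ curve in zero length (theorem 4).

Later work on generic optimality conditions has treated structured parameterizations [11], convex and semialgebraic problems [4, 5], and lower-level problems in bilevel programming [8]. The exceptional parameter sets in these papers are Lebesgue null, or of lower dimension, so they may carry all of a singular measure.

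The closest model for our results lies outside optimization. Alberti and Marchese [1] determined, for each measure, the directions in which all Lipschitz functions are differentiable almost everywhere. De Philippis and Rindler [3] showed that these directions fill the space only for absolutely continuous measures. From [1] we borrow the idea of a maximal field of subspaces and the plan of proving sharpness with a series of small perturbations. Their field is generated by Lipschitz curves, and theorem 3 shows that it gives the wrong answer to the present question. We know of no earlier determination of the second-order field.

Only the Hessian part of the strong second-order conditions is studied here. Independence of the active gradients is assumed at the minimizers considered, and nothing is asserted about strict complementarity.

**2. Diffusion directions.** For symmetric matrices, write $S:T=\operatorname{tr}(ST)$, and write $S\succeq T$ if $S-T$ is positive semidefinite. A *diffusion tensor* is a finite Borel measure $A$ on $R^k$, with positive semidefinite $k\times k$ matrices as values, such that for some constant $C$,

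$$\Big|\int\nabla^2\varphi:dA\Big|\le C\sup|\nabla\varphi|\quad\text{for all }\varphi\in C_c^\infty(R^k). \tag{2.1}$$

Let $\mu$ be a Borel probability measure. Denote by $A_\mu$ the density of the part of $A$ that is absolutely continuous with respect to $\mu$.

Among all diffusion tensors there is one, $A^*$, that maximizes $\int\operatorname{rank}A_\mu\,d\mu$. Indeed, the range of a sum of positive semidefinite matrices is the sum of their ranges. It therefore suffices to add the terms of a maximizing sequence, with positive weights that make their masses and constants summable. Define

$$V(\mu,w)=\operatorname{range}A^*_\mu(w).$$

Comparing $A^*$ with $A^*+A$ shows that, for every diffusion tensor $A$,

$$\operatorname{range}A_\mu(w)\subset V(\mu,w)\quad\text{for $\mu$-almost every } w. \tag{2.2}$$

In particular, $V$ is well defined up to a $\mu$-null set.

For example, let $\Phi$ be a chart of a $d$-dimensional $C^{1,1}$ submanifold, and let $\chi\ge0$ be a smooth cutoff in its domain. Then

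$$\int\chi\sum_i\partial_i\Phi\cdot\nabla^2\varphi(\Phi)\,\partial_i\Phi=-\int\nabla\chi\cdot\nabla(\varphi\circ\Phi)-\int\chi\,\nabla\varphi(\Phi)\cdot\Delta\Phi ,$$

so the left side defines a diffusion tensor. Hence $V$ contains the tangent space whenever $\mu$ has a density with respect to surface measure. Taking $d=k$ gives $V=R^k$ when $\mu$ has a Lebesgue density.

To explain the name, call $(\nu,a,b)$ a *stationary triple* if $\nu$ is a probability measure, $a\succeq0$ is a bounded Borel matrix field, $b$ is a bounded Borel vector field, and

$$\int\big(\tfrac12\,a:\nabla^2\varphi+b\cdot\nabla\varphi\big)\,d\nu=0\quad\text{for all }\varphi\in C_c^\infty(R^k).$$

Then $a\nu$ is a diffusion tensor. Conversely, if $A\ne0$ satisfies (2.1), the Hahn–Banach and Riesz theorems give a finite vector measure $B$ with $\frac12\int\nabla^2\varphi:dA+\int\nabla\varphi\cdot dB=0$. Taking $\nu$ proportional to $\operatorname{tr}A+|B|$ yields a stationary triple with $A=a\nu$.

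If $\rho$ is the density of the absolutely continuous part of $\nu$ with respect to $\mu$, then $A_\mu=\rho a$. A triple representing $A^*$ therefore has the following property:

$$\text{on } \{w: V(\mu,w)\ne\{0\}\},\quad \mu\ll\nu\ \text{ and }\ \operatorname{range}a=V\ \ \mu\text{-almost everywhere}. \tag{2.3}$$

We shall use the following case of a theorem of Figalli [7, Theorem 2.6]; see also Trevisan [14, Theorem 2.5].

SUPERPOSITION THEOREM. *For every stationary triple there is a continuous process $(X_t)_{0\le t\le1}$ such that each $X_t$ has law $\nu$, and $X_t-X_0-\int_0^tb(X_s)\,ds$ is a martingale with quadratic covariation $\int_0^ta(X_s)\,ds$.*

**3. Conditions that hold almost surely.** Let $x$ be a local minimizer of $(Q(w))$ with active index set $I$, and suppose that

$$\text{the gradients } \nabla_xg_i(x,w),\ i\in I,\text{ are linearly independent.} \tag{CQ}$$

There are then unique multipliers $y_i$ such that $L=f+\sum_Iy_ig_i$ has $\nabla_xL(x,w)=0$. Put $H=\nabla^2_{xx}L(x,w)$. Linearizing the Kuhn–Tucker equations in a parameter direction $h$, with the active set held fixed, gives the familiar system of sensitivity analysis [6]:

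$$Hz+\sum_I\eta_i\nabla_xg_i+\nabla^2_{xw}L\,h=0,\qquad \nabla_xg_i\cdot z+\nabla_wg_i\cdot h=0\quad(i\in I). \tag{3.1}$$

THEOREM 1. *Let $f,g_1,\dots,g_m$ be of class $C^2$ jointly in $(x,w)$, and let $\mu$ be any Borel probability measure on $R^k$. For $\mu$-almost every $w$, at every local minimizer of $(Q(w))$ satisfying (CQ), the system (3.1) has a solution $(z,\eta)$ for every $h\in V(\mu,w)$.*

For the class in [12] with a density, the conclusion says that the square matrix in (3.1) is nonsingular. Together with the second-order necessary condition, this is the Hessian condition of [12]. For random costs and fixed constraints we obtain the following.

COROLLARY 1. *Suppose the objective is $f(x)-v\cdot x$, the constraints do not depend on $v$, all functions are $C^2$, and $v$ has law $\mu$. Almost surely, at every local minimizer satisfying (CQ), one has $\zeta\cdot H\zeta>0$ for every $\zeta$ that is tangent to the active constraints and not orthogonal to $V(\mu,v)$.*

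Indeed, $H$ is positive semidefinite on the tangent space. If $\zeta\cdot H\zeta=0$, then $\zeta\cdot Hz=0$ for every tangent vector $z$. Multiplying the first equation of (3.1) by $\zeta$ gives $\zeta\cdot h=0$ for all $h\in V(\mu,v)$.

The theorem rests on its unconstrained case.

LEMMA 1. *Let $F(s,w)$ be $C^2$ on an open subset of $R^d\times R^k$. For $\mu$-almost every $w$, every local minimizer $s$ of $F(\cdot,w)$ and every $z\in\ker\nabla^2_{ss}F(s,w)$ satisfy $\nabla^2_{ws}F(s,w)z\perp V(\mu,w)$.*

PROOF. Fix closed balls $D\subset R^d$ and $W,\Xi\subset R^k$ with rational centers and radii, such that $D\times W$ lies in the domain. Let $D'$ be concentric with $D$ and of half its radius. Put $p(w)=\min_DF(\cdot,w)$ for $w\in W$.

Let $Z$ be the compact set of triples $\theta=(w_\theta,s,z)\in W\times D'\times R^d$ satisfying

$$F(s,w_\theta)=p(w_\theta),\qquad |z|=1,\qquad \nabla^2_{ss}F\,z=0,\qquad \xi_\theta:=\nabla^2_{ws}F\,z\in\Xi ,$$

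where derivatives are taken at $(s,w_\theta)$. Let $K$ be the projection of $Z$ to $W$, and put

$$\lambda(w)=\min_{\xi\in\Xi}\ \xi\cdot A^*_\mu(w)\xi .$$

If the conclusion fails at $w$, then $w\in K$ and $\lambda(w)>0$ for one of the countably many choices of balls. It thus suffices to prove $\int_K\lambda\,d\mu=0$, and we may assume $Z\neq\emptyset$.

Let $\Lambda$ bound $\|\nabla^2F\|$ on $D\times W$, and fix $M\ge1$. Choose $\rho\in(0,1]$, smaller than the radius of $D'$, so that $\nabla^2F$ varies by at most $1/(2M)$ over distances at most $\rho$ in $D\times W$. For $\theta\in Z$ write $h=w-w_\theta$ and $e_\theta=\nabla_wF(s,w_\theta)$. Expanding $F(s+tz,w)$ first in $w$ and then in $t$ gives, for $w\in W$ and $|t|\le\rho$,

$$p(w)\le p(w_\theta)+e_\theta\cdot h+t\,\xi_\theta\cdot h+\frac{t^2}{2M}+\frac{\Lambda+1}{2}|h|^2. \tag{3.2}$$

The smooth convex function $\psi(\tau)=(\rho^2/M)\big(\sqrt{1+(M\tau/\rho)^2}-1\big)$ satisfies

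$$|\psi'|\le1,\qquad\psi''(0)=M,\qquad\psi(\tau)\le\max_{|t|\le\rho}\Big(t\tau-\frac{t^2}{2M}\Big).$$

Define, for all $w\in R^k$,

$$q_\theta(w)=-p(w_\theta)-e_\theta\cdot h+\psi(\xi_\theta\cdot h)-(\Lambda+1)|h|^2 .$$

By (3.2), $q_\theta(w)\le-p(w)-\frac12|w-w_\theta|^2$ on $W$. Hence for $w\in K$, the continuous function $\theta\mapsto q_\theta(w)$ attains its maximum exactly where $w_\theta=w$.

Take a probability measure $\pi$ with support $Z$, and for $\beta>0$ set

$$\varphi_\beta(w)=\beta^{-1}\log\int e^{\beta q_\theta(w)}\,d\pi(\theta).$$

Let $\pi_{\beta,w}$ be the probability measure proportional to $e^{\beta q_\theta(w)}\pi$. Then $\nabla\varphi_\beta$ is the $\pi_{\beta,w}$-average of $\nabla q_\theta$. On bounded sets, $\varphi_\beta$ and $\nabla\varphi_\beta$ therefore have bounds independent of $M$ and $\beta$. The Hessian of $\varphi_\beta$ is the average of $\nabla^2q_\theta$ plus $\beta$ times a covariance matrix, so

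$$S_\beta:=\nabla^2\varphi_\beta+2(\Lambda+1)\mathrm{Id}\ \succeq\ \int\psi''(\xi_\theta\cdot h)\,\xi_\theta\xi_\theta^T\,d\pi_{\beta,w}\ \succeq\ 0 .$$

For $w\in K$, the measures $\pi_{\beta,w}$ concentrate near $\{\theta:w_\theta=w\}$ as $\beta\to\infty$. Consequently

$$\liminf_{\beta\to\infty}S_\beta(w):A^*_\mu(w)\ge M\lambda(w).$$

Apply (2.1) to $\chi\varphi_\beta$, where $\chi\ge0$ is a fixed smooth cutoff equal to $1$ on $W$. The product rule gives $\int\chi S_\beta:dA^*\le C'$, with $C'$ independent of $M$ and $\beta$. By Fatou's lemma, $M\int_K\lambda\,d\mu\le C'$. Since $M$ is arbitrary, the integral vanishes. ∎

PROOF OF THEOREM 1. Fix an index set $I$. If $|I|=n$, then (CQ) makes (3.1) solvable for every $h$, so assume $|I|<n$.

Consider the pairs $(x,w)$ at which the $g_i$, $i\in I$, vanish and have independent $x$-gradients. By the implicit function theorem, they are covered by countably many $C^2$ charts $x=\Phi(s,w)$, with $s\in R^{n-|I|}$. The range of $\Phi_s$ is the orthogonal complement of those gradients. A local minimizer of $(Q(w))$ with active set $I$ that satisfies (CQ) gives a local minimizer in $s$ of $F(s,w)=f(\Phi(s,w),w)$ for one of these charts.

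Apply lemma 1 to every chart and every $I$. Outside a single null set, each $h\in V(\mu,w)$ admits a $\sigma$ with $\nabla^2_{ss}F\sigma+\nabla^2_{sw}Fh=0$. Put $z=\Phi_s\sigma+\Phi_wh$. Differentiating $g_i(\Phi,w)=0$ gives the second part of (3.1).

With the multipliers frozen, $F(s,w)=L(\Phi(s,w),w)$. Since $\nabla_xL=0$ at the minimizer,

$$0=\nabla^2_{ss}F\sigma+\nabla^2_{sw}Fh=\Phi_s^T\big(Hz+\nabla^2_{xw}L\,h\big).$$

Thus $Hz+\nabla^2_{xw}L\,h$ is a combination of the active gradients, which is the first part of (3.1). ∎

**4. No direction can be added.** For the class $(P(v))$, the system (3.1) reads $\nabla^2f(x)z=h$. The next theorem therefore shows that, for every measure, $V$ is the largest field for which theorem 1 is true.

THEOREM 2. *Let $\mu$ be any Borel probability measure on $R^n$.*

(a) *For every $\epsilon>0$ there is an $f\in C^2(R^n)$ such that, with probability at least $1-\epsilon$, $(P(v))$ has a unique global minimizer $x$, and*

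$$\operatorname{range}\nabla^2f(x)=V(\mu,v). \tag{4.1}$$

(b) *There is an $f\in C^2(R^n)$ such that, with probability one, $(P(v))$ has a strict local minimizer satisfying (4.1).*

COROLLARY 2. *For a Borel probability measure $\mu$ on $R^n$ and $1\le d\le n$, the following are equivalent.*

(i) *For every $f\in C^2(R^n)$, almost surely, the Hessian has rank at least $d$ at all local minimizers of $(P(v))$.*

(ii) *$\dim V(\mu,v)\ge d$ almost surely.*

(iii) *There is a stationary triple with $\mu\ll\nu$ and $\operatorname{rank}a\ge d$ $\mu$-almost everywhere.*

Theorems 1 and 2 give the equivalence of (i) and (ii). The equivalence of (ii) and (iii) follows from (2.2), (2.3) and the formula $A_\mu=\rho a$. For every stationary triple, $(\det a)^{1/n}\nu$ is absolutely continuous with respect to Lebesgue measure [2]. Thus for $d=n$ the conditions say that $\mu$ has a density.

To prove theorem 2 we build the convex conjugate of the objective, giving it infinite curvature in every direction outside $V$. Let $P(v)$ be the orthogonal projection onto $V(\mu,v)^\perp$. The following lemma supplies one unit of such curvature at arbitrarily small cost.

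LEMMA 2. *For every $\delta>0$ there are $\varphi\in C_c^\infty(R^n)$ and a symmetric matrix field $S\in L^1(\mu)$ such that*

$$|\nabla\varphi|\le\delta\quad\text{and}\quad\nabla^2\varphi\succeq-\delta\,\mathrm{Id}\quad\text{everywhere}, \tag{4.2}$$

*$\nabla^2\varphi\succeq S$ $\mu$-almost everywhere, and $\int\|S-P\|\,d\mu\le\delta$.*

PROOF. Let $\mathcal C$ be the convex set of fields $S\in L^1(\mu)$ such that $S\preceq\nabla^2\varphi$ almost everywhere for some $\varphi\in C_c^\infty$ satisfying (4.2). Suppose $P$ is not in its closure. Then there are a symmetric field $T\in L^\infty(\mu)$ and a number $c$ with

$$\int T:S\,d\mu\le c<\int T:P\,d\mu\quad\text{for all }S\in\mathcal C. \tag{4.3}$$

Since $\mathcal C$ contains all integrable negative semidefinite fields, $c\ge0$ and $T\succeq0$.

Consider pairs $(e,S)$ of continuous vector and symmetric matrix fields vanishing at infinity. On this space define the sublinear functional

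$$N(e,S)=\sup_v\max\{|e(v)|,\,-\lambda_{\min}(S(v))\}.$$

By (4.3) and scaling, $\int T:\nabla^2\varphi\,d\mu\le(c/\delta)N(\nabla\varphi,\nabla^2\varphi)$ for all $\varphi\in C_c^\infty$. By the Hahn–Banach theorem, the left side extends to a linear functional on all pairs that is dominated by $(c/\delta)N$. The extension is bounded, so it has the form $\int e\cdot dB-\int S:dA'$ with finite measures $B$ and $A'$. Since $N(0,S)=0$ for $S\succeq0$, we have $A'\succeq0$. Moreover,

$$\int\nabla^2\varphi:d(T\mu+A')=\int\nabla\varphi\cdot dB .$$

Thus $T\mu+A'$ is a diffusion tensor, and (2.2) gives $\operatorname{range}T\subset V$ almost everywhere. Hence $\int T:P\,d\mu=0$, contrary to (4.3). ∎

The lemma gives no upper bound on $\nabla^2\varphi$. The remaining difficulty is to show that a sum of such functions has a definite, finite curvature along $V$. For this we follow the sum along a diffusion.

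PROOF OF THEOREM 2. *Step 1: the conjugate.* Take $\varphi_j,S_j$ from lemma 2 with $\delta_j=2^{-j}$, and put

$$\psi_j(v)=\varphi_j(v)-\varphi_j(0)+\tfrac12\delta_j|v|^2,\qquad U(v)=\tfrac12|v|^2+\sum_{j\ge1}\psi_j(v).$$

Each $\psi_j$ is convex, and the series converges locally uniformly together with its gradient. Thus $U$ is strongly convex and $C^1$. Its conjugate $f_0=U^*$ is finite, and $x(v)=\nabla U(v)$ is the unique minimizer of $f_0(x)-v\cdot x$.

Define

$$B_J(v)=\mathrm{Id}+\sum_{j\le J}\nabla^2\psi_j(v),\qquad q_v(h)=\lim_{J\to\infty}\tfrac12\,h\cdot B_J(v)h .$$

The limit is monotone and may be infinite. Almost everywhere, $\sum_j\|S_j-P\|<\infty$ and

$$B_J\succeq JP-\Big(\sum_j\|S_j-P\|\Big)\mathrm{Id}.$$

Hence, for almost every $v$, $q_v(h)=\infty$ for all $h\notin V(\mu,v)$.

For $r>0$ put

$$U_{v,r}(h)=r^{-2}\big[U(v+rh)-U(v)-r\nabla U(v)\cdot h\big]\ \ge\ \tfrac12|h|^2 .$$

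Discard the convex terms with $j>J$, apply Taylor's formula to the rest, and let $J\to\infty$. This gives

$$\liminf_{r\downarrow0,\ h'\to h}U_{v,r}(h')\ge q_v(h). \tag{4.4}$$

*Step 2: the matching upper bound.* We claim that for $\mu$-almost every $v$, the form $q_v$ is finite on $V(\mu,v)$, and the following holds. Given $h\in V(\mu,v)$ and $\eta>0$, for every sufficiently small $r$ there is an $h'\in R^n$ with

$$|h'-h|<\eta,\qquad U_{v,r}(h')\le q_v(h)+3\eta. \tag{4.5}$$

Where $V=\{0\}$, take $h'=0$. For the remaining points, let $(\nu,a,b)$ represent $A^*$. By (2.3), it suffices to prove the claim for $\nu$-almost every $v$, with $\operatorname{range}a(v)$ in place of $V(\mu,v)$.

The functions $a:\nabla^2\psi_j$ are nonnegative, and their $\nu$-integrals are $O(\delta_j)$ by (2.1). Hence

$$G_J=\sum_{j>J}a:\nabla^2\psi_j$$

belongs to $L^1(\nu)$ for $J\ge0$, and $G_J\to0$ $\nu$-almost everywhere. If $h\in\operatorname{range}a(v)$, then $hh^T$ is dominated by a multiple of $a(v)$. So $q_v(h)<\infty$ whenever $G_0(v)<\infty$.

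Let $X$ be the process of the superposition theorem. Almost surely, $t\mapsto a(X_t)$ and all the functions $t\mapsto G_J(X_t)$ are integrable. By Fubini's theorem, some fixed time in $(0,1)$ is almost surely a Lebesgue point of all of them. Take this time as the origin, so that almost surely

$$\frac1t\int_0^ta(X_s)\,ds\to a(X_0),\qquad\frac1t\int_0^tG_J(X_s)\,ds\to G_J(X_0)\qquad(t\downarrow0). \tag{4.6}$$

For $\nu$-almost every $v$, both (4.6) and the martingale description of $X$ remain valid under the conditional law $\mathbf P_v$ given $X_0=v$. Fix such a $v$ with $G_0(v)<\infty$.

Put $Z_r=(X_{r^2}-v)/r$. The drift contributes $O(r)$ to $Z_r$. The martingale part $M_r$ has a quadratic covariation $C_r$ that is uniformly bounded and tends to $a(v)$ almost surely. The identity

$$\mathbf E_v\exp\big(i\theta\cdot M_r+\tfrac12\theta\cdot C_r\theta\big)=1$$

then shows that $Z_r$ converges in law to the centered Gaussian with covariance $a(v)$.

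Next let $T_J=\sum_{j>J}\psi_j$, and put

$$Y_t=T_J(X_t)-T_J(v)-\nabla T_J(v)\cdot(X_t-v)\ge0 .$$

Apply Itô's formula to the partial sums of $T_J$. The gradients converge locally uniformly and the second-order terms converge monotonically, so we may pass to the limit. It follows that $Y_t\le N_t+\Lambda_t$, where $N$ is a continuous local martingale starting at $0$ and

$$\Lambda_t=\int_0^t\Big(\tfrac12G_J(X_s)+|b(X_s)|\,|\nabla T_J(X_s)-\nabla T_J(v)|\Big)ds .$$

By (4.6) and continuity of $\nabla T_J$, $\Lambda_t/t\to G_J(v)/2$ almost surely.

Take $c>G_J(v)/2$, and stop when $\Lambda$ reaches $cr^2$. The stopped process $N+cr^2$ is a nonnegative local martingale that dominates the stopped process $Y$. Markov's inequality gives

$$\mathbf P_v(Y_{r^2}>\eta r^2)\le c/\eta+\mathbf P_v(\Lambda_{r^2}\ge cr^2).$$

Therefore

$$\limsup_{r\downarrow0}\mathbf P_v(Y_{r^2}>\eta r^2)\le\frac{G_J(v)}{2\eta}. \tag{4.7}$$

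Now fix $h\in\operatorname{range}a(v)$ and $\eta>0$, and consider the open sets

$$O_J=\{h'\in R^n:\ |h'-h|<\eta,\ \ \tfrac12h'\cdot B_J(v)h'<q_v(h)+\eta\}.$$

Since $\frac12h'\cdot B_J(v)h'\le q_v(h')$, they all contain one fixed neighborhood of $h$ relative to $\operatorname{range}a(v)$. That neighborhood has Gaussian probability $p>0$. Thus $\liminf_{r\downarrow0}\mathbf P_v(Z_r\in O_J)\ge p$ for every $J$.

Choose $J$ with $G_J(v)<2\eta p$. By (4.7), for every small $r$ some outcome has both $Z_r\in O_J$ and $Y_{r^2}\le\eta r^2$. For $h'=Z_r$ at that outcome, Taylor's formula gives

$$U_{v,r}(h')=\tfrac12h'\cdot B_J(v)h'+o(1)+r^{-2}Y_{r^2}\le q_v(h)+3\eta .$$

This proves the claim.

*Step 3: a second-order expansion of $f_0$.* We now use the conjugacy of second-order difference quotients (cf. Rockafellar [10]). Direct calculation gives

$$U_{v,r}^*(y)=r^{-2}\big[f_0(x(v)+ry)-f_0(x(v))-r\,v\cdot y\big].$$

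By (4.5), the lower limit of this quantity as $r\downarrow0$ is at least $q_v^*(y)$. The supremum defining $U^*_{v,r}(y)$ is attained in the ball $|h|\le2|y|$, so by (4.4) the upper limit is at most $q_v^*(y)$.

The form $q_v$ is positive definite on $V(\mu,v)$ and infinite elsewhere. Hence $q_v^*(y)=\frac12y\cdot H_vy$, where $H_v\succeq0$ has range exactly $V(\mu,v)$. Pointwise convergence of finite convex functions is locally uniform. So for almost every $v$,

$$f_0(x(v)+y)=f_0(x(v))+v\cdot y+\tfrac12y\cdot H_vy+o(|y|^2). \tag{4.8}$$

*Step 4: a $C^2$ objective.* By Egorov's theorem and inner regularity, (4.8) holds uniformly for $v$ in a compact set $K$ with $\mu(K)\ge1-\epsilon$. The map $x(\cdot)$ is continuous and injective. Put $E=x(K)$, and for $x\in E$ let $\Pi_x$ be the quadratic Taylor polynomial of $f_0$ given by (4.8).

If $x,x'\in E$ are at distance $\varrho$, then $\Pi_x-\Pi_{x'}$ is uniformly $o(\varrho^2)$ on the ball of radius $\varrho$ about $x$. Its derivatives of order $l\le2$ at $x$ are therefore $o(\varrho^{2-l})$. This is the hypothesis of Whitney's extension theorem [15], which provides $f_1\in C^2(R^n)$ with Taylor polynomial $\Pi_x$ at each $x\in E$. In particular, $|f_1-f_0|=o(\operatorname{dist}(\cdot,E)^2)$ near $E$.

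Take a Whitney partition of unity $\{\chi_i\}$ on $R^n\setminus E$ [13, Chapter VI]. Its supports have bounded overlap and diameters comparable to their distances from $E$, and $|\nabla^l\chi_i|\le C\operatorname{dist}(\cdot,E)^{-l}$ for $l\le2$. Put

$$f_2=\sum_i\Big(\sup_{\operatorname{supp}\chi_i}|f_1-f_0|\Big)\chi_i\ \text{ off } E,\qquad f_2=0\ \text{ on } E.$$

Then $f_2\ge|f_1-f_0|$, and $|\nabla^lf_2|=o(\operatorname{dist}(\cdot,E)^{2-l})$ for $l\le2$. So $f_2$ is $C^2$ and vanishes to second order on $E$.

The function $f=f_1+f_2$ satisfies $f\ge f_0$, with equality on $E$. For $v\in K$, the point $x(v)$ is therefore the unique global minimizer of $(P(v))$, and $\nabla^2f(x(v))=H_v$. This proves (a).

For (b), carry out the construction with $\epsilon=1/2,1/3,\dots$, and enclose each resulting set $E$ in an open ball. Translating an objective in $x$ translates the minimizers of $(P(v))$ and preserves their Hessians. Translate so that the balls have disjoint closures and form a locally finite family. Smooth cutoffs then give one $C^2$ function that agrees with each translated objective on its ball. The corresponding sets $K$ together have probability one. ∎

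**5. Two examples.** By §2 and theorem 1, if $f$ is $C^2$ and $\Gamma$ is a $C^{1,1}$ hypersurface, then for almost every $v\in\Gamma$ the Hessian has rank at least $n-1$ at all local minimizers of $(P(v))$. The slightest loss of smoothness in $\Gamma$ can reduce the rank to zero, even for a convex objective.

THEOREM 3. *Let $n\ge2$, and let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing with $\omega(t)/t\to\infty$ as $t\downarrow0$. There are a $C^1$ function $\gamma$ on $R^{n-1}$, whose gradient has modulus of continuity $\omega$, and a strictly convex $f\in C^2(R^n)$ with the following property. For every $v$ on the graph $\Gamma$ of $\gamma$, $(P(v))$ has a unique minimizer $x$, and $\nabla^2f(x)=0$.*

By theorem 1, $V(\mu,\cdot)=\{0\}$ for every $\mu$ carried by $\Gamma$. For surface measure on $\Gamma$, the field of [1] is instead the whole tangent plane. The example is a convex, second-order relative of Whitney's function [16]. Corrugating one direction at a time is an idea of Nash [9].

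PROOF OF THEOREM 3. For each $\delta\in(0,1)$ we first find $\tau\in(0,\frac12]$ and a smooth function $\zeta(S,Y)$ on $R^2$, with bounded gradient, such that

(i) $\nabla^2\zeta\succeq\operatorname{diag}(-\delta,0)$ everywhere;

(ii) $\nabla^2\zeta\succeq\mathrm{Id}$ where $|Y-\cos S|\le\tau$;

(iii) $\nabla^2\zeta=0$ where $|Y|\ge3$.

Let $\chi_0:R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put $\chi(S,Y)=\chi_0((Y-\cos S)/\tau)$. For small $\tau$, its mean $\bar\chi(Y)$ over a period in $S$ is at most $\delta/6$ for all $Y$.

Let $\zeta_0$ be the solution of $\partial_S^2\zeta_0=3(\chi-\bar\chi)$ that is periodic with mean zero in $S$. It vanishes for $|Y|\ge2$. Also $\partial_S^2\zeta_0\ge-\delta/2$ everywhere, and $\partial_S^2\zeta_0\ge2$ where $\chi=1$. Take $\zeta=\zeta_0+\kappa(Y)$, where $\kappa$ is smooth and convex, $\kappa''=0$ for $|Y|\ge3$, and $\kappa''$ is so large on $[-2,2]$ that $\zeta_{YY}\ge1+2\zeta_{SY}^2/\delta$ there. Then (i)–(iii) hold.

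Let $\zeta_j,\tau_j$ correspond to $\delta_j=2^{-j-2}$, $j\ge1$. Write $v=(v',v_n)$, and let $i=i(j)$ run cyclically through $1,\dots,n-1$. Starting from $\gamma_0=0$, define

$$d_j=N_j\ell_j^2,\qquad\gamma_j=\gamma_{j-1}+d_j\cos(v_i/\ell_j),\qquad\varphi_j(v)=\ell_j^2\,\zeta_j\Big(\frac{v_i}{\ell_j},\frac{v_n-\gamma_{j-1}(v')}{d_j}\Big),$$

with positive constants $N_j,\ell_j$ to be chosen. Put $\mathbf n_j=(-\nabla\gamma_{j-1},1)$, and for $h=(h',h_n)$ put $\tilde h=(h_i,\ \mathbf n_j\cdot h/(N_j\ell_j))$. Then

$$\nabla\varphi_j=\ell_j(\partial_S\zeta_j)e_i+N_j^{-1}(\partial_Y\zeta_j)\mathbf n_j,$$

$$h\cdot\nabla^2\varphi_jh=\tilde h\cdot\nabla^2\zeta_j\,\tilde h-N_j^{-1}(\partial_Y\zeta_j)\,h'\cdot\nabla^2\gamma_{j-1}h'. \tag{5.1}$$

Choose first $N_j$ large and then $\ell_j$ small, so that $|\nabla\varphi_j|\le\delta_j$, the last term of (5.1) is at most $\delta_j|h|^2$ in absolute value, and

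$$N_j\ell_j\le\delta_j,\qquad d_j\le\tfrac12\tau_{j-1}d_{j-1}\ \ (j\ge2),\qquad N_j\min(t,2\ell_j)\le2^{-j}\omega(t)\ \ (t>0).$$

The last requirement can be met because $\omega$ is nondecreasing and $\omega(t)/t\to\infty$. The $\gamma_j$ converge in $C^1$ to a function $\gamma$ whose gradient has modulus $\omega$. Also $|\nabla\gamma_j|\le\frac14$ and $|\gamma-\gamma_j|\le\frac23\tau_jd_j$.

By (i), $\nabla^2\varphi_j\succeq-2\delta_j\mathrm{Id}$. Hence

$$U=\tfrac12|v|^2+\sum_j(\varphi_j-\varphi_j(0))$$

is $C^1$ and strongly convex with modulus $\frac12$. On a compact set disjoint from $\Gamma$, (iii) gives $\|\nabla^2\varphi_j\|\le\delta_j$ for all large $j$. So $U$ is $C^2$ off $\Gamma$.

By (ii), each $\varphi_j$ satisfies

$$h\cdot\nabla^2\varphi_jh\ge h_i^2+(\mathbf n_j\cdot h)^2-\delta_j|h|^2$$

on a neighborhood of $\Gamma$. Any $n-1$ consecutive forms $h_i^2+(\mathbf n_j\cdot h)^2$ add up to at least $\frac12|h|^2$. Thus for each $v\in\Gamma$ and each $M$, the function $U$ is strongly convex with modulus $M$ on some ball about $v$.

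Let $f=U^*$. It is strictly convex, and $\nabla f$ is the inverse of the homeomorphism $\nabla U$. Off $\nabla U(\Gamma)$, the inverse function theorem shows that $\nabla f$ is $C^1$. Each $x\in\nabla U(\Gamma)$ has, for every $M$, a neighborhood on which $\nabla f$ has Lipschitz constant $1/M$. Therefore $\nabla^2f(x)$ exists and equals $0$, and $\nabla^2f$ is continuous at $x$. Since $\nabla U(v)$ is the minimizer of $(P(v))$, the theorem follows. ∎

Theorem 3 suggests that $V$ might be generated by $C^2$ curves, as the field of [1] is generated by Lipschitz curves. This too is false.

THEOREM 4. *There is a probability measure $\mu$ on $R^2$, carried by a compact set $K$ that meets every regular $C^2$ curve in zero length, such that $V(\mu,v)\ne\{0\}$ almost surely. Thus for every $f\in C^2(R^2)$, almost surely, the Hessian is nonzero at all local minimizers of $(P(v))$.*

The set is a union of rough curves whose curvatures nearly cancel between neighbors. A vertical diffusion absorbs the remainder.

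PROOF OF THEOREM 4. Use coordinates $(s,y)$. Put $\ell_j=4^{-j^2}$ and $d_j=4^j\ell_j^2$, so that $d_{j+1}\le d_j/1024$. For a sequence $c=(c_1,c_2,\dots)$ in $\{0,\dots,5\}$, define

$$\gamma_c(s)=\sum_{j\ge1}d_j\big(3c_j+(-1)^{c_j}\cos(s/\ell_j)\big).$$

The partial sums $\gamma_c^J$, with $\gamma_c^0=0$, converge in $C^1$ uniformly in $c$ and have slopes at most $2$ in absolute value. The limit $\gamma_c(s)$ and all $\gamma_c^J(s)$ with $J\ge j$ lie within $17d_{j+1}$ of $\gamma_c^j(s)$. For fixed $s$ and $j\ge1$, the $6^j$ possible values of $\gamma_c^j(s)$ are at least $d_j/2$ apart, so these neighborhoods are disjoint.

Let $K$ be the union of the graphs of the $\gamma_c$ over $[0,1]$. Let $\mu$ be the law of $(s,\gamma_c(s))$ when $s\in[0,1]$ and the $c_j$ are independent and uniform. The graphs are disjoint, so $\mathbf t=(1,\gamma_c'(s))$ is a well-defined field on $K$.

Let $\varphi\in C_c^\infty(R^2)$ and $\mathbf t_J=(1,(\gamma_c^J)')$. Integrating the second derivative of $s\mapsto\varphi(s,\gamma_c^J(s))$ gives

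$$\iint\mathbf t_J\cdot\nabla^2\varphi(s,\gamma_c^J(s))\,\mathbf t_J\,ds\,dc=R_J+\sum_{j\le J}4^j\int_0^1\cos(s/\ell_j)\int(-1)^{c_j}\varphi_y(s,\gamma_c^J(s))\,dc\,ds, \tag{5.2}$$

where the boundary term satisfies $|R_J|\le5\sup|\nabla\varphi|$.

The sign $(-1)^{c_j}$ has mean zero and is independent of $\gamma_c^{j-1}$. The inner integral on the right therefore equals

$$\int(-1)^{c_j}\int_{\gamma_c^{j-1}(s)}^{\gamma_c^J(s)}\varphi_{yy}(s,y)\,dy\,dc .$$

By the disjointness noted above, a given $y$ lies between these limits for at most one choice of $c_1,\dots,c_{j-1}$, hence with probability at most $6^{1-j}$. So the sum in (5.2) is $\int_\Omega\varphi_{yy}\sigma_J\,ds\,dy$, where $\Omega=[0,1]\times[-5,5]$, the function $\sigma_J$ does not depend on $\varphi$, and

$$|\sigma_J|\le\sum_{j\ge1}4^j6^{1-j}=12.$$

Let $\sigma$ be a weak\* limit in $L^\infty(\Omega)$ of a subsequence of the $\sigma_J$, and put

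$$A=\mathbf t\mathbf t^T\mu+(12-\sigma)\,e_2e_2^T\,1_\Omega\,ds\,dy\ \succeq\ 0 .$$

Since $|\int_\Omega\varphi_{yy}|\le2\sup|\nabla\varphi|$, passing to the limit in (5.2) gives (2.1) with $C=29$. By (2.2), $\mathbf t\in V(\mu,\cdot)$ almost surely. The assertion about Hessians now follows from theorem 1.

It remains to intersect $K$ with a regular $C^2$ curve. Such a curve is a countable union of compact pieces, each either a graph $s=\eta(y)$ with $|\eta'|\le\frac14$ or a graph $y=\eta(s)$ with $\eta\in C^2$.

In the first case, $y-\gamma_c^j(\eta(y))$ has derivative at least $\frac12$. The intersection with $K$ therefore has length $O(6^jd_{j+1})$ for every $j$, hence length zero.

In the second case, let $E=\{s:(s,\eta(s))\in K\}$. The set $I_j=\{s\in[0,1]:|\cos(s/\ell_j)|\ge\frac12\}$ consists of $O(1/\ell_j)$ intervals. On these,

$$|(\gamma_c^j)''|\ge\tfrac12\,4^j-\sum_{i<j}4^i\ge\tfrac16\,4^j,$$

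so $|(\gamma_c^j-\eta)''|\ge1$ for large $j$. On an interval where $|g''|\ge1$, the set $\{|g|\le t\}$ has measure $O(\sqrt t)$. Consequently

$$|E\cap I_j|=O\big(6^j\ell_j^{-1}\sqrt{d_{j+1}}\big)=O\big((3/4)^j\big).$$

The indicators of the $I_j$ converge weakly to $\frac23$ on $[0,1]$, so $|E\cap I_j|\to\frac23|E|$. Hence $|E|=0$. ∎
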